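# The Complexity of Layer Ordering in Multi-rate Peer-to-Peer Video Conferencing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study utility maximization for layered video in a complete peer-to-peer overlay with uplink limits and weighted logarithmic utilities. Ponec *et al.* solve this problem by tree packing once each source has ordered its receivers by rate. Their system chooses the order by sorting utility coefficients. We ask how far this choice can be improved, measuring quality by the weighted geometric mean of the rates. In an $n$-party conference with coefficients in $[1/2,1]$, sorting attains a fraction $1-2/n$ of the optimum, provided every peer may relay every layer. We prove that attaining $1-c/n$ is NP-hard for an absolute constant $c>0$. Thus, unless P = NP, the smallest worst-case loss of an efficient algorithm is $\Theta(1/n)$. With one source and the same coefficient range, attaining $1-n^{-1-\alpha}$ is NP-hard for every $\alpha>0$. With unrestricted coefficients, the problem is convex for at most three receivers per source and APX-hard for four. The rate region of one source with $d\ge4$ receivers can require $(d-2)!$ convex pieces.

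## I. INTRODUCTION AND MOTIVATION

Layered coding lets the participants in a conference watch the same video at different rates. In a peer-to-peer (P2P) system, the assignment of layers also affects the cost of relaying. A peer that watches a layer already has the data to forward. Any other peer must first be sent a copy that it does not use. It can therefore pay to give a high rate to a peer with a large uplink, even if that peer values the video little.

Ponec *et al.* [1] show that, for each order $\pi$ of the receiver rates, the corresponding part $\mathcal B(\pi)$ of the rate region $\mathcal B$ is achieved by trees of depth at most two. Their optimality argument takes the best of all $\prod_s|R_s|!$ orders, where $R_s$ is the receiver set of source $s$. Their implementation uses a single order, sorted by utility coefficient. This leaves two questions: how much does sorting lose, and can an efficient algorithm lose less?

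We answer both in the model of [1], with a complete overlay, uplink bottlenecks, coding only within layers, and utilities $\beta_r^s\ln x_r^s$. Approximation factors refer to the weighted geometric mean of the rates. Our contributions are as follows.

- **Shape of the Rate Region:** The region $\mathcal B$ is described as convex in [1]. We prove this when every source has at most three receivers. For $d\ge4$ receivers it can require $(d-2)!$ convex pieces, so the decomposition into $d!$ pieces in [1] is optimal within a factor $d(d-1)$.
- **Tight Bounds for Conferences:** Suppose all $n$ peers watch one another and the coefficients lie in $[1/2,1]$, the range of the receiver coefficients in the experiments of [1]. With all relays allowed, sorting loses at most $2/n$. Losing at most $c/n$ is NP-hard, for a constant $c>0$.
- **Hardness for Small Groups and for One Source:** With four receivers per source and unrestricted coefficients, there is no polynomial-time approximation scheme unless P = NP. With one source, $n-1$ receivers and coefficients in $[1/2,1]$, sorting again loses at most $2/n$, and losing at most $n^{-1-\alpha}$ is NP-hard.

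### A. Related Work

Li, Chou and Zhang [2] introduced the trees used here for a single multicast. Chen *et al.* [3] developed utility maximization for several single-rate sources, which [1] extends to layers. Karagöz *et al.* [4] determine the capacity region for one source with prescribed nested demands, and prove that routing achieves it even when arbitrary coding is allowed. Prescribing the demands fixes the order. Kurdoglu, Liu and Wang [5] give algorithms for layered and partitioned conferencing and compare them numerically. We know of no earlier hardness result for choosing the order in this model.

Layered multicast is known to be NP-hard on general networks [6], where the topology encodes the hard instance. In our setting the overlay is complete and all rates are continuous.

Several of our tools are borrowed. Counting points with infeasible midpoints follows Lubin, Zadik and Vielma [7]. Lemma 2 is a variant of the matching reductions used in scheduling [8] and of the hardness of graph balancing [9]. Lemma 3 concerns sequencing jobs under a common cost function. That problem is known to be strongly NP-hard for piecewise linear costs [10] and NP-hard for convex ones [11]. We need convexity together with an inverse-polynomial gap, which we obtain by perturbing the exponential costs studied by Rothkopf [12].

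### B. Structure of the Paper

Section II gives the model and studies its rate region. Section III analyzes sorting. Sections IV and V prove hardness for many sources and for one source. Section VI concludes.

## II. PROBLEM STATEMENT

**TABLE I. KEY NOTATION**

| Notation | Definition |
|---|---|
| $N$, $n$ | set and number of peers |
| $C_v$, $\Gamma$ | uplink capacity of peer $v$, and $\sum_vC_v$ |
| $S$, $R_s$ | set of sources, and receivers of source $s$ |
| $x_r^s$, $\beta_r^s$ | rate and utility coefficient of receiver $r$ for source $s$ |
| $h_s$ | largest rate $\max_r x_r^s$ of source $s$ |
| $W_s$ | total rate that $s$ sends on helper trees |

### A. Layers, Trees and Quality

Represent the stream of $s$ by the interval of *heights* $[0,h_s)$. Height $t$ must reach the group
$$G_s(t)=\{r\in R_s:x_r^s>t\}.$$
A layer is an interval on which this group is constant.

A tree for a group $G$ of size $g\ge1$ is specified by a *relay* $v\in N$. Each unit of its rate uses one unit of uplink at $s$, plus a *relay load* at $v$:

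- If $v\in G\cup\{s\}$, the relay load is $g-1$. We call this a *member tree*. The choice $v=s$ gives the depth-1 tree.
- Otherwise the relay load is $g$. We call this a *helper tree*.

A *routing* divides each height among relays, in fractions that are piecewise constant in $t$. The region $\mathcal B$ consists of the rate vectors that have a routing within the capacities. For a single multicast in a complete overlay, these trees achieve every rate that network coding achieves with the same uplink budgets [2]. Applied to each layer, this identifies $\mathcal B$ with the intra-session coding region of [1].

Since $\int|G_s(t)|\,dt=\sum_rx_r^s$, every feasible routing satisfies
$$h_s\le C_s,\qquad \text{total load}=\sum_{s,r}x_r^s+\sum_sW_s\le\Gamma. \tag{1}$$

Coefficients are positive, capacities are nonnegative, and sources have positive capacity. Our $\beta_r^s$ is the product of the source and receiver coefficients of [1]. Define
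$$U(x)=\sum_{s,r}\beta_r^s\ln x_r^s,\qquad Q(x)=\exp\Big(U(x)\Big/\sum_{s,r}\beta_r^s\Big).$$
Losing a given factor in $Q$ is equivalent, in utility, to losing that factor in every rate.

*Problem 1:* Maximize $Q(x)$ over $x\in\mathcal B$.

Let $Q^*$ be the optimum, and let $Q^*(\pi)$ be the optimum over the vectors weakly ordered by $\pi$. For fixed $\pi$ this is a convex program of polynomial size.

We say that *attaining $\rho$ is NP-hard* if P = NP would follow from a polynomial-time algorithm that returns either a vector $x\in\mathcal B$ with $Q(x)\ge\rho Q^*$ or an order with $Q^*(\pi)\ge\rho Q^*$. Our reductions leave inverse-polynomial slack, so it suffices to evaluate these quantities approximately.

### B. The Cost of a Routing

Let $\phi(x;\beta)=x-\beta-\beta\ln(x/\beta)$. This function is nonnegative, vanishes at $x=\beta$, and has second derivative $\beta/x^2$ in $x$. Consequently,
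$$\phi(x;\beta)\ge\phi(1;\beta)+(1-\beta)(x-1), \tag{2}$$
$$\phi(x;\beta)\ge(x-\beta)^2/4\quad\text{if }\max(x,\beta)^2\le2\beta. \tag{3}$$
Vectors with a zero rate have $Q=0$ and can be ignored when optimizing. For the others, define the *cost* of a routing by
$$\Psi=\sum_s\Psi_s,\qquad \Psi_s=W_s+\sum_r\phi(x_r^s;\beta_r^s).$$

**Lemma 1:** Let $U_0=\Gamma+\sum_{s,r}(\beta_r^s\ln\beta_r^s-\beta_r^s)$. Every feasible routing satisfies $U(x)\le U_0-\Psi$, with equality if all uplinks are full.

*Proof:* Sum the identity $\beta\ln x=x+\beta\ln\beta-\beta-\phi(x;\beta)$ and apply (1). ∎

Each reduction below gives, for a yes-instance, a routing that fills all uplinks. For a no-instance, it shows that every routing costs more by some margin $M$. By Lemma 1, the two cases are then separated by a factor $\exp(-M/\sum\beta_r^s)$ in $Q^*$.

### C. Convex Pieces of the Rate Region

**Theorem 1:** (a) If every source has at most three receivers, then $\mathcal B$ is the projection of a polytope with a description of polynomial size.

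(b) For every $d\ge4$, there is a network consisting of one source and $d$ receivers whose region $\mathcal B$ is not a union of fewer than $(d-2)!$ convex sets.

*Proof:* (a) Allow trees for all nonempty groups $G\subseteq R_s$, nested or not. Credit each receiver with the total rate of the trees whose groups contain it. This linear system has at most $7n$ tree variables per source, and its projection contains $\mathcal B$.

Given $x$ in the projection, choose tree rates $\xi$ realizing $x$ that maximize $\sum\xi|G|^2$. We claim that the groups used by each source are nested, which implies $x\in\mathcal B$.

Otherwise some source uses trees $(G,v)$ and $(G',v')$ with incomparable groups, of sizes $g$ and $g'$. Then $|G\cap G'|\le1$. Put $k=|G\cup G'|\ge2$. Remove a small rate $\epsilon$ from both trees. Serve $G\cup G'$ at rate $\epsilon(g-1)/(k-1)$ through $v$ and at rate $\epsilon(g'-1)/(k-1)$ through $v'$.

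If the groups intersect, these rates sum to $\epsilon$, and we also serve the common receiver directly at rate $\epsilon$. If they are disjoint, we send the missing rate $\epsilon/(k-1)$ to the union on its depth-1 tree. In both cases the source spends $2\epsilon$, as before, apart from the relay loads of $v$ and $v'$.

The relay load of $v$ is unchanged if $v\in G\cup\{s\}$. Otherwise it is at most $\epsilon k(g-1)/(k-1)\le\epsilon g$. The same holds for $v'$. So $x$ is preserved, no load rises, and $\sum\xi|G|^2$ increases, a contradiction.

(b) Give two receivers capacity $0$ and the other $m=d-2$ receivers capacity $1$. Put $t_k=\sum_{i=k}^m1/(i+1)$, with $t_{m+1}=0$. Give the source capacity $t_1$.

For each listing $r_1,\dots,r_m$ of the unit-capacity receivers, assign rate $t_k$ to $r_k$ and rate $t_1$ to the other two receivers. Heights in $[t_{k+1},t_k)$ have a group of size $k+2$, so $r_k$ can relay them with load exactly $1$. This gives $m!$ points of $\mathcal B$, each with rate sum $\Gamma$.

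Suppose the midpoint of two of these points is feasible, and let their listings first differ at position $k$. At the midpoint, $r_1,\dots,r_{k-1}$ keep their rates. The largest rate $t$ among the other unit-capacity receivers satisfies $t<t_k$.

By (1), no helper tree is used. The source has no capacity left for relaying, and all groups have at least two members. Hence $r_1,\dots,r_{k-1}$ must relay every height in $[t,t_1)$. This takes load $(k-1)+k(t_k-t)$, which exceeds their total capacity $k-1$. Thus no convex subset of $\mathcal B$ contains two of the $m!$ points. ∎

*Remarks:* A set containing $w$ points with pairwise infeasible midpoints needs at least $\log_2w$ integer variables in any mixed-integer convex formulation [7]. Hence $\mathcal B$ can require $\Omega(d\log d)$ integer variables.

## III. THE GUARANTEE OF SORTING

Let $\mu=\max_{s,r}\big(\beta_r^s/\sum_{r'}\beta_{r'}^s\big)$ be the largest share of a source's coefficients held by one receiver.

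**Theorem 2:** If $\pi$ sorts each source's receivers by coefficient, then $Q^*(\pi)\ge Q^*/(1+\mu)\ge Q^*/2$. If also $R_s=N\setminus\{s\}$ for every source and all coefficients lie in $[1/2,1]$, then
$$Q^*(\pi)\ge\frac n{n+2}\,Q^*\ge\Big(1-\frac2n\Big)Q^*.$$

*Proof:* Let $y$ maximize $U$ subject only to $y_r^s\le C_s$ and $\sum y_r^s\le\Gamma$. By (1), $Q(y)\ge Q^*$. The Karush–Kuhn–Tucker conditions give $y_r^s=\min(C_s,\beta_r^s/p)$ for some $p\ge0$, where $\beta/0=\infty$. Thus $y$ is ordered by $\pi$, and
$$\frac{y_r^s}{\max_{r'}y_{r'}^s}\ge\frac{\beta_r^s}{\max_{r'}\beta_{r'}^s}.$$
Summing over $r$ gives $\max_ry_r^s\le\mu\sum_ry_r^s$.

The vector $x=y/(1+\mu)$ therefore satisfies $h_s\le C_s$ and $\sum_sh_s+\sum x_r^s\le\Gamma$. Reserve $h_s$ at each source. Divide every height among all peers in proportion to their remaining capacities. These capacities total at least $\sum x_r^s$, and each unit of rate causes relay load at most its group size. So the routing is feasible, and $Q(x)=Q(y)/(1+\mu)$.

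Under the additional assumptions, $\mu\le1/(1+(n-2)/2)=2/n$. ∎

*Remarks:* This proof lets receivers help with layers that they do not watch. Lemma 1 and Algorithm 2 of [1] discard such trees, but they can be necessary.

For example, take a source of capacity $1$, $k$ receivers with coefficient $1$ and capacity $0$, and $k$ receivers with coefficient $1/2$ and capacity $3/2$. The proportional routing above achieves $x=\beta$, with utility $U_0-1$. Now take any routing without helper trees, and put $Y=\sum_r|x_r-\beta_r|$. At most $4Y$ receivers of the second kind have rate above $3/4$. Comparing demand and available capacity at heights above $3/4$ gives $k/4-Y\le1+6Y$. By (3), $\Psi\ge Y^2/(8k)=\Omega(k)$. For large $k$, discarding helper trees thus loses a constant fraction of $Q^*$ under every order.

## IV. HARDNESS WITH MANY SOURCES

In both reductions of this section, a source benefits from promoting one of two well-connected peers to its top layer. The promoted peer then carries that layer. Choosing the orders becomes a load-balancing problem.

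### A. An Orientation Problem

**Lemma 2:** There is a constant $\gamma>0$ for which the following problem is NP-hard. The input is an integer $q$ and a graph $(V,E)$ with $|V|\le6q$ and $3q\le|E|\le9q$. Edges have weights $a_e\in\{1,2\}$, totaling at most $6$ at each vertex. Vertices have targets $d_v\in\{0,1,2\}$ with $\sum d_v=\sum a_e$. The task is to distinguish two cases:

- **Yes:** Some orientation gives every vertex $v$ incoming weight exactly $d_v$.
- **No:** Every orientation of a subset of $E$ with incoming weights at most $d_v$ omits at least $\gamma q$ edges.

*Proof:* Consider three-dimensional matching on three sets of size $q$, with each element in at most three triples. Petrank [13] proves that, for some $\gamma_0>0$, it is NP-hard to distinguish instances with a perfect matching from those whose matchings all have size at most $(1-\gamma_0)q$. We may assume that every element occurs in a triple.

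Create a vertex for each element and each triple. Join the triple $(i,j,l)$ to $i$ by an edge of weight $2$, and to $j$ and $l$ by edges of weight $1$. Triples and elements of the first set have target $2$. Every other element has target one less than its degree. The stated size and weight conditions hold.

Given a perfect matching, direct the heavy edge of each chosen triple outward and its light edges inward. Do the opposite at every other triple. This meets all targets.

Conversely, take an orientation within the targets that omits $k$ edges. Call a vertex *bad* if it touches an omitted edge or falls short of its target. The total shortfall is at most $2k$, so at most $4k$ vertices are bad.

Each good element $i$ of the first set receives its heavy edge from exactly one triple $(i,j,l)$. Keep that triple if it, $j$ and $l$ are all good. Each bad vertex disqualifies at most three elements $i$, so at least $q-12k$ triples are kept.

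Both light edges of a kept triple point into it. Exactly one edge points away from each good $j$ or $l$. Hence the kept triples form a matching, and $\gamma=\gamma_0/12$ suffices. ∎

Below we assume that $q$ exceeds a suitable constant, since smaller instances can be solved by enumeration.

### B. Conferences in Which Everyone Watches Everyone

**Theorem 3:** There is a constant $c>0$ such that attaining $1-c/n$ is NP-hard, even when $S=N$, every $R_s=N\setminus\{s\}$, and all coefficients belong to $\{0.5,\,0.51,\,1\}$.

*Proof:* Start from Lemma 2. Create an *edge peer* for each $e\in E$, a *hub* for each $v\in V$, and one further peer $z$. Then $n\le16q$. Set
$$C_e=1,\qquad C_v=\tfrac12+0.49\,q\,d_v+0.005\sum_{e\ni v}(a_eq+1),\qquad C_z=\tfrac12+\tfrac12n(n-2).$$
For each edge $e$, choose a set $A_e$ of $a_eq$ other edge peers. For source $e$, the members of $A_e$ have coefficient $1$ and the two endpoints of $e$ have coefficient $0.51$. All other coefficients, for all sources, are $0.5$. Write $\phi_1=\phi(1;0.51)<1/2$.

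*Yes-instances.* Set every rate equal to its coefficient, except that the head of $e$ receives source $e$ at rate $1$. Peer $z$ relays the heights below $0.5$ for all sources. For source $e$, its endpoints share $[0.5,0.51)$ equally, and its head relays $[0.51,1)$. No helper tree is used, every uplink is full, and $\Psi=|E|\phi_1$.

*No-instances.* Fix a feasible routing and put $\theta=q^{-1/4}$.

Consider an edge with $\Psi_e<1$. Its rates are at most $1$. By (3), fewer than $4\sqrt q$ members of $A_e$ have rate at most $1-\theta$. So for large $q$, every tree of $e$ at a height below $1-\theta$ has relay load at least $0.99a_eq$ per unit rate.

Let $D_e$ be the rate of those trees whose relay is an edge peer, including $e$ itself. Edge peers have total capacity at most $9q$, so $\sum D_e\le10$. Put $\epsilon_e=\theta+D_e$. For edges with $\Psi_e\ge1$, put $\epsilon_e=0$. Then
$$\sum_e\epsilon_e\le9q^{3/4}+10. \tag{4}$$

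Define $X_e=\Psi_e-\phi_1+\epsilon_e$. If $\Psi_e\ge1$, then $X_e\ge1/2$. Otherwise, let $r_1,r_2$ be the two peers among the hubs and $z$ with the highest rates from $e$. Denote these rates by $y_1\ge y_2$ and their coefficients by $\beta_1,\beta_2$. Put $\omega_e=W_e+\epsilon_e$.

At heights in $[y_1,1-\theta)$, every tree is a helper tree or is relayed by an edge peer. Hence $1-y_1\le\omega_e$. At heights in $[y_2,1-\theta)$, the only further possibility is a member tree through $r_1$. So $r_1$ relays rate at least $1-y_2-\omega_e$ at heights below $1-\theta$.

Using (2), $1-y_1\le\omega_e$ and $1-\beta_1\le1/2$, we obtain
$$X_e\ge\tfrac12\omega_e+\big[\phi(1;\beta_1)-\phi_1\big]+\phi(y_2;\beta_2). \tag{5}$$
The bracket is zero if $r_1$ is an endpoint of $e$. Otherwise it equals $\int_{0.5}^{0.51}\ln(1/\beta)\,d\beta>10^{-3}$. In particular, $X_e\ge0$ for every edge.

Call $e$ *regular* if $X_e<10^{-4}$. For such an edge, (3) and (5) show that $r_1$ is an endpoint, $\omega_e<0.0002$, and $y_2<0.53$. Orient $e$ toward $r_1$. The load that $e$ places on this hub is at least $0.4698\cdot0.99\,a_eq>0.46\,a_eq$. For large $q$,
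$$C_v\le(0.49d_v+0.04)q<0.46(d_v+1)q.$$
The regular edges therefore give each vertex incoming weight at most $d_v$. By Lemma 2, at least $\gamma q$ edges are not regular. With (4), this gives
$$\Psi\ge|E|\phi_1+10^{-4}\gamma q-9q^{3/4}-10\ge|E|\phi_1+c_1q$$
for a constant $c_1>0$ and all large $q$.

The coefficients sum to at most $n^2\le16qn$. By Lemma 1, the two cases are separated by a factor at most $\exp(-c_1/(16n))$. ∎

### C. Four Receivers per Source

**Theorem 4:** There is a constant $c'>0$ such that, with unrestricted coefficients, attaining $1-c'$ is NP-hard even when every source has exactly four receivers.

*Proof:* Again start from Lemma 2. Each edge $e$ is a source of capacity $a_e$. Each vertex $v$ is a hub of capacity
$$C_v=1.98\,d_v+0.015\sum_{e\ni v}a_e.$$
Add two *viewers* of capacity $0$. The receivers of $e$ are the viewers, with coefficient $3a_e$, and its two endpoints, with coefficient $0.01a_e$. Put $\phi_2=2\phi(1;3)+\phi(1;0.01)$, and note that $\phi(ax;a\beta)=a\phi(x;\beta)$.

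*Yes-instances.* Give the viewers and the head of $e$ rate $a_e$. Give its tail rate $0.01a_e$. The endpoints share the base layer equally, and the head relays the upper layer. Every uplink is full, and $\Psi=\phi_2\sum a_e$.

*No-instances.* Fix a feasible routing and measure the rates of source $e$ in units of $a_e$. Let $1-\zeta$ be the smaller viewer rate, and let $y_1\ge y_2$ be the endpoint rates. Put $\omega=2\zeta+W_e/a_e$.

Below height $1-\zeta$, all groups have at least two members. At these heights the source can relay rate at most $\zeta$, and the viewers can relay nothing. Hence $1-y_1\le\omega$. Also, the higher endpoint relays rate at least $1-y_2-\omega$ as a member of groups of size three. By (2),
$$X_e:=\Psi_e/a_e-\phi_2\ \ge\ W_e/a_e+2\zeta-0.99\,\omega+\phi(y_2;0.01)\ =\ 0.01\,\omega+\phi(y_2;0.01).$$
Thus $X_e\ge0$. If $X_e<10^{-4}$, then $\omega<0.01$ and $y_2<0.02$, so $e$ places load at least $1.94a_e$ on its higher endpoint. Orient each such edge toward that endpoint.

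Since $C_v\le1.98d_v+0.09<1.94(d_v+1)$, this orientation stays within the targets. So at least $\gamma q$ edges have $X_e\ge10^{-4}$, and $\Psi\ge\phi_2\sum a_e+10^{-4}\gamma q$. The coefficients sum to $6.02\sum a_e\le109q$, so Lemma 1 gives a constant gap. ∎

## V. HARDNESS WITH ONE SOURCE

With one source, the relays cover consecutive intervals of heights, much as jobs occupy a machine. Each relay must receive the video up to the top of its interval. Groups shrink as height grows, so height is a convex function of the relay capacity spent. We therefore need a hard sequencing problem with a convex cost.

### A. A Sequencing Problem

An instance of 3-PARTITION consists of integers $p_1,\dots,p_m\in(L/4,L/2)$ with sum $T=mL/3$. It asks whether they can be divided into triples of sum $L$. The problem is NP-complete even with unary input [14]. Given an order of the indices, let $P_j$ be the sum of the $p_i$ up to and including $j$.

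**Lemma 3:** From such an instance one can compute, in polynomial time, rational weights $w_j>0$, a rational $F\le1$, and a rational function table $f:\{0,\dots,T\}\to[0,2]$ with the following properties.

1. $\sum w_j\le1/2$ and $f(0)=0$.
2. The numbers $\sigma_i=T(f(i)-f(i-1))$ are nondecreasing and lie in $[1/2,3]$.
3. For a yes-instance, some order has $\sum w_jf(P_j)=F$.
4. For a no-instance, every order has $\sum w_jf(P_j)\ge F+\Delta$, where $\Delta=1/(16T^3)$.

*Proof:* Put $b=1+1/T$. Let $\chi(i)=1$ if the distance from $i$ to the nearest multiple of $L$ lies in $(0,L/4)$, and let $\chi(i)=0$ otherwise. Define
$$w_j=\frac{1-b^{-p_j}}2,\qquad f(i)=b^i-1+\frac{\chi(i)}{4T^2}.$$
Then $1/(4T)\le w_j\le p_j/(2T)$, which gives property 1. Each $\sigma_i$ is within $1/(4T)$ of $b^{i-1}$, and consecutive powers of $b$ differ by at least $1/T$. This gives property 2. Also $f(T)=b^T-1<2$.

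In every order, $\sum w_jb^{P_j}$ telescopes to $(b^T-1)/2$. With $F=(b^T-1)/2-\sum w_j$, we get
$$\sum_jw_jf(P_j)=F+\frac1{4T^2}\sum_jw_j\chi(P_j).$$
Listing a valid partition triple by triple makes every $\chi(P_j)$ zero.

If no partition exists, then in every order some multiple of $L$ lies strictly between two consecutive partial sums. These sums differ by less than $L/2$, so one of them has $\chi=1$. This adds at least $\Delta$. ∎

### B. The Reduction

**Theorem 5:** For every fixed $\alpha>0$, attaining $1-n^{-1-\alpha}$ is NP-hard with one source, $n-1$ receivers, and coefficients in $[1/2,1]$.

*Proof:* Apply Lemma 3 and set
$$\lambda=1600T^5,\quad\kappa=\lambda^{-2},\quad\delta=\lambda^{-3},\quad\theta=\lambda^{-6},\quad K=\lambda^{\max(18,\lceil7/\alpha\rceil)}.$$
Put $\tau_i=1+\delta f(i)$ and $H=\tau_T\le1+2\delta<1.1$. Define $\nu(t)=4$ on $[0,1)$ and $\nu(t)=1/\sigma_i$ on $[\tau_{i-1},\tau_i)$. This function is nonincreasing and satisfies
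$$\tfrac13\le\nu\le2\ \text{ on }[1,H),\qquad\int_1^{\tau_i}\nu\,dt=\delta i/T. \tag{6}$$

The source has capacity $H$. Its receivers are of three kinds.

- There are $m$ *job peers*. Peer $j$ has coefficient $\beta_j=1-\kappa w_j$ and capacity $K\delta p_j/T$.
- There are $4K$ *viewers* of capacity $0$, with coefficients in $\{\tau_0,\dots,\tau_T\}$. For each $t\in[0,H)$, exactly $\lceil K\nu(t)\rceil$ of them have coefficient above $t$. At least $2K$ therefore have coefficient $1$.
- There are $K$ *carriers* with coefficient $3/4$ and equal capacities. These capacities are chosen so that $\Gamma=\sum'\beta_r+m+1/4$, where $\sum'$ runs over viewers and carriers.

Each carrier's capacity is $(\Gamma-H-K\delta)/K\in(0,6]$. The instance has polynomial size. Dividing all coefficients by $H$ puts them in $[1/2,1]$ without changing $Q$, so we may analyze the unscaled instance.

Define $\psi_j(x)=\phi(x;\beta_j)-\phi(1;\beta_j)$. Then
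$$\psi_j(x)=\kappa w_j(x-1)+\beta_j(x-1-\ln x). \tag{7}$$
The last term is nonnegative, and is at most $(x-1)^2/2$ for $x\ge1$. Since $\psi_j$ is minimized at $\beta_j$, we also have $\psi_j\ge-\kappa^2w_j^2$. Up to an additive constant, the cost of a routing is
$$\Psi'=W-\tfrac14+\sum_j\psi_j(x_j)+{\sum}'\phi(x_r;\beta_r).$$

*Yes-instances.* Take the order from property 3 and give job peer $j$ rate $x_j=\tau_{P_j}$. Give each viewer and carrier a rate equal to its coefficient, except that one viewer of coefficient $1$ receives $1-\zeta$. We choose $\zeta\ge0$ below.

At a height $t\in[\tau_{P_j-p_j},\tau_{P_j})$, the group size $g(t)$ satisfies $K\nu(t)\le g(t)-1\le K\nu(t)+m$. Let $j$ relay the fraction $K\nu(t)/(g(t)-1)$ of this height. By (6), this fills its uplink. The carriers share equally the remainder of these heights and all heights below $1$.

The remaining fraction at heights above $1$ is at most $3m/K$. Hence $W=1/4+W'$, where $0\le W'\le6m\delta/K\le\theta$ and $W'$ does not depend on $\zeta$. Choose
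$$\zeta=\sum_j(x_j-1)+W'\le3T\delta.$$
The total load is then exactly $\Gamma$. The source and the job peers are full, and the carriers have equal loads, so they are exactly full too. Using (7), $\delta^2=\theta$ and $\phi(1-\zeta;1)\le\zeta^2$, we obtain
$$\Psi'\le\theta+\kappa\delta F+2T\delta^2+9T^2\delta^2\le\kappa\delta F+12T^2\theta. \tag{8}$$

*No-instances.* Fix a feasible routing and put $Y=\sum'|x_r-\beta_r|$. All rates are at most $H$. By (3) and the Cauchy–Schwarz inequality,
$${\sum}'\phi(x_r;\beta_r)\ge Y^2/(20K). \tag{9}$$

We first express the capacity constraints in terms of $\nu$. Let $t_0=3/4+\theta$. For $t\in[t_0,H)$, let $\omega(t)$ be the fraction sent on helper trees, and let $a_j(t)$ be the fraction sent on member trees through job peer $j$. These fractions are zero if the group is empty. Put $a_0=1-\omega-\sum_{j=1}^ma_j$.

The trees counted by $a_0$ are relayed by the source, by viewers, or by carriers with rate above $t_0$. There are at most $Y/\theta$ such carriers. Thus
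$$\int_{t_0}^Ha_0(g-1)^+dt\le2+6Y/\theta,\qquad\int_{t_0}^Ha_j(g-1)^+dt\le K\delta p_j/T.$$
The absolute difference between $\lceil K\nu(t)\rceil$ and the number of viewers in $G(t)$ has integral at most $Y$. Hence $\int_{t_0}^H\big(K\nu-(g-1)^+\big)^+dt\le1+Y$. For every set $J$ of job peers, it follows that
$$\int_{t_0}^H\Big(a_0+\sum_{j\in J}a_j\Big)\nu\,dt\le\frac\delta T\sum_{j\in J}p_j+\epsilon,\qquad\epsilon=\frac{3+7Y/\theta}K. \tag{10}$$

Next we bound the helper rate. Put $u=\int_1^H\omega\nu\,dt$ and $Z=u+\epsilon$. Taking all job peers in (10) and using (6) gives $4\int_{t_0}^1(1-\omega)\,dt\le Z$. Also $\int_1^H\omega\,dt\ge u/2$. Therefore
$$W-\tfrac14\ge-\theta-Z/4+u/2=-\theta+Z/4-\epsilon/2.$$
Minimizing over $Y$ and using $K\ge\theta^{-3}$ gives
$$\frac{Y^2}{20K}-\frac\epsilon2\ge-\frac{61.25\,\theta^{-2}+1.5}K\ge-63\theta.$$
Together with (9), these bounds yield
$$\Psi'\ge Z/4+\sum_j\psi_j(x_j)-64\theta. \tag{11}$$

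Now order the job peers by nondecreasing rate, and let $P_j$ be the resulting partial sums. At heights above $y_j=\max(1,x_j)$, only job peers after $j$ can be group members. Applying (10) to that set gives
$$\int_{y_j}^H\nu\,dt-u\le\frac{\delta(T-P_j)}T+\epsilon=\int_{\tau_{P_j}}^H\nu\,dt+\epsilon.$$
Since $\nu\ge1/3$, we conclude that $y_j\ge\tau_{P_j}-3Z$.

Suppose first that $Z<\delta/(6T)$. As $\tau_{P_j}\ge1+\delta/(2T)$, we have $y_j>1$, so $x_j=y_j$. By (7) and Lemma 3,
$$Z/4+\sum_j\psi_j(x_j)\ge Z/4+\kappa\delta(F+\Delta)-\tfrac32\kappa Z\ge\kappa\delta(F+\Delta).$$
If instead $Z\ge\delta/(6T)$, then
$$Z/4+\sum_j\psi_j(x_j)\ge\frac\delta{24T}-\kappa^2\ge\kappa^2\ge\kappa\delta(F+\Delta).$$
Since $\kappa\delta\Delta=100T^2\theta$, in both cases (11) gives
$$\Psi'\ge\kappa\delta F+(100T^2-64)\theta.$$
This exceeds the bound (8) by at least $\theta$.

The coefficients sum to at most $2n$, and $n^\alpha\ge K^\alpha\ge\lambda^7$. By Lemma 1, the two cases are separated by a factor at most
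$$\exp\big(-\theta/(2n)\big)\le\exp\big(-4n^{-1-\alpha}\big)\le1-2n^{-1-\alpha}.\qquad∎$$

*Remarks:* For one source in this network model, routing achieves every layered rate vector that any network code achieves [4, Corollary 1]. Theorems 1(b) and 5 therefore remain true when coding across layers is allowed.

## VI. CONCLUSION

Choosing the receiver order makes multi-rate utility maximization hard, although each fixed order gives a convex program. In $n$-party conferences with logarithmic utilities and coefficients in $[1/2,1]$, sorting with helper trees retained loses at most $2/n$. Unless P = NP, no polynomial-time method improves this worst-case loss by more than a constant factor. For one source with the same coefficient range, none improves it by a factor $n^\alpha$.

The hardness results are asymptotic, and their constants are not optimized. They do not rule out useful search in conferences of 10 to 15 peers. Two questions remain open: whether a loss of $o(1/n)$ is efficiently attainable for one source with coefficients in $[1/2,1]$, and what the best approximation factor is for unrestricted coefficients.
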